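# An Exact Smoothness Law for Memorization and Generalization in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical score of a diffusion model is far less smooth than the ground-truth score. Ye et al. (2025) therefore proposed to mitigate memorization by controlling the Lipschitz constant of the network. We determine what such control achieves for polynomially many samples from a high-dimensional distribution satisfying a log-Sobolev inequality. The model minimizes the denoising loss over all $\Lambda$-Lipschitz denoisers, with weight $\rho$ on $n$ fixed samples and weight $1-\rho$ on fresh data. We prove that it generates, up to vanishing total variation, a mixture of the ground-truth and empirical distributions, with memorization ratio
$$1-(1-\rho)^{r(\Lambda/\log n)}$$
for an explicit function $r$. The constraint has no effect on the samples once $\Lambda\ge\frac12\log n$, although the Lipschitz constant of the empirical denoiser is at least of order $d/\sigma_t^2$ at small $t$. When $\Lambda=o(\log n)$, the model generates the ground truth for every $\rho<1$. For the purely empirical loss, all near-minimizers memorize if and only if $\Lambda=\Omega(\log n)$. The limiting excess test loss is constant across the transition.

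## 1 Introduction

Diffusion models can reproduce their training data, especially examples that are repeated during training (Carlini et al., 2023; Somepalli et al., 2023). The training objective favors this behavior, because its unconstrained minimizer is the score of the empirical distribution. A model that generates new samples must be held back from that minimizer.

Ye et al. (2025) identified smoothness as one way to do so. Their Lemma 5.2 shows that, for separated data and small $t$, the empirical score has Lipschitz constant $\Omega(\sigma_t^{-4}\min_{i\ne j}\|x_i-x_j\|^2)$, while a ground-truth score can be $O(1)$-Lipschitz. They infer that a smooth network can hardly represent the empirical score, and they recommend weight decay on this basis.

That argument compares two fixed functions. A model trained under a smoothness constraint equals neither of them, and its samples depend on how its errors act along the backward process. This leaves the operative question open:

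> *How smooth must a trained diffusion model be in order not to memorize, and what does it generate at a given level of smoothness?*

We answer it with an exact asymptotic formula. We assume no architecture and no parametric form for the trained model. Our contributions are as follows.

- **An exact memorization law.** Theorem 4.3 identifies the generated distribution for every Lipschitz budget above a constant. The transition takes place at scale $\log n$, whatever the dimension, and ends exactly at $\frac12\log n$.
- **A threshold for the empirical loss.** Theorem 4.4 shows that near-minimization forces memorization exactly when the budget is $\Omega(\log n)$.
- **Losses do not reveal the transition.** Proposition 5.1 shows that every trained model closes almost all of the loss gap of Ye et al. Models with very different memorization ratios also have the same limiting excess test loss.

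**Notations.** $\|\cdot\|$ is the Euclidean norm, $x_+=\max(x,0)$, and $\mathrm{sig}(v)=1/(1+e^{-v})$. The positive constants $c,C$ do not depend on $n$ or $d$ and may change from line to line.

## 2 Related Work

On the empirical side, Kaiser and Kollmann (2026) observe models that overfit the denoising loss without copying. Dodson et al. (2026) locate the risk of memorization at intermediate noise levels.

On the theoretical side, Biroli et al. (2024) identified the *collapse time*, at which the backward process with the exact empirical score commits to one sample. Our analysis takes place in a narrow window around it. Buchanan et al. (2025) predict a capacity threshold by comparing two surrogate denoisers. Wu et al. (2025) show in one dimension that large learning rates keep the learned score away from the empirical score. Baptista et al. (2025) and Zhou et al. (2026) study particular ways of regularizing or smoothing it.

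Two works are closest to ours. Latourelle-Vigeant et al. (2026) analyze kernel denoisers with $n\asymp d$ and prove that overfitting need not cause copying. In the training range covered by their sampling theorem, the output is Gaussian. Montanari and Vu (2025) study targets with an information–computation gap. They prove that near-optimal efficient denoisers sample incorrectly if they are accurate on pure noise and have, in our normalization, a constant Lipschitz budget. The idea that a Lipschitz drift can fail to reach a planted signal is theirs.

To our knowledge, the location of the Lipschitz threshold for memorization, the form of the constrained minimizer, and the law of its samples have not been determined before.

## 3 Diffusion Model and Smoothness Constraint

**Score-based diffusion model.** We use the setup of Ye et al. The forward marginals are those of $X_t=\alpha_tX_0+\sigma_tZ$, where $\alpha_t=e^{-t/2}$, $\sigma_t^2=1-e^{-t}$ and $Z\sim\mathsf N(0,I_d)$. Let $x_1,\dots,x_n$ be i.i.d. from $P_{\rm data}$. The law of $X_t$ is $P_t$, with density $p_t$, when $X_0\sim P_{\rm data}$. It is $\hat P_t$ when $X_0$ is uniform on the samples.

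Given a score model $s$, let $Q_s$ be the law at time $T-t_0$ of
$$d\tilde X_u=\big[\tfrac12\tilde X_u+s(\tilde X_u,T-u)\big]du+d\tilde B_u,\qquad \tilde X_0\sim\mathsf N(0,I_d).$$
The *memorization ratio* is the $Q_s$-probability that the squared distance to the nearest sample is at most $1/9$ of that to the second nearest (Yoon et al., 2023).

**Training loss.** The empirical loss is
$$\hat{\mathcal L}(s)=\int_{t_0}^T\frac1n\sum_{i=1}^n\mathbb E\|s(\alpha_tx_i+\sigma_tZ,t)+Z/\sigma_t\|^2dt .$$
The test loss $\mathcal L(s)$ replaces $x_i$ by a fresh draw from $P_{\rm data}$. For $\rho\in(0,1]$ put
$$\mathcal L_\rho=\rho\hat{\mathcal L}+(1-\rho)\mathcal L .$$
The case $\rho=1$ is the usual empirical loss. For $\rho<1$, this is the objective of a training stream in which a fraction $\rho$ of the examples repeat the same $n$ samples and the rest are fresh.

**Smoothness budget.** Let $\mathcal S_\Lambda$ be the class of measurable $s$ whose denoiser $x\mapsto x+\sigma_t^2s(x,t)$ is $\Lambda$-Lipschitz for every $t$. In this normalization, the bound of Ye et al. says that the empirical score needs $\Lambda=\Omega(d/\sigma_t^2)$. We call $s\in\mathcal S_\Lambda$ *$\delta$-optimal* if $\mathcal L_\rho(s)\le\inf_{\mathcal S_\Lambda}\mathcal L_\rho+\delta$.

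**Assumption 3.1.** There is a constant $C_0\ge1$ such that:

- $P_{\rm data}$ is centered, $\mathbb E\|X_0\|^2=d$, and $P_{\rm data}$ satisfies a log-Sobolev inequality with constant $C_0$;
- $\nabla\log p_t\in\mathcal S_{C_0}$ and $\Lambda\ge\Lambda_0:=\max(C_0,128)$;
- $n\to\infty$ with $n\le d^{C_0}$, $\ e^{-\sqrt d}\le t_0\le1/5$, and $T\ge2\log d$.

By the Bakry–Émery and Holley–Stroock criteria (Bakry et al., 2014), the log-Sobolev and score conditions hold for a strongly log-concave density times a factor bounded above and below, with dimension-free constants. After centering and scaling, this includes the sub-Gaussian Hölder densities of Ye et al. with such constants.

All limits below hold on events whose probability over the dataset tends to one, uniformly over the admissible models $s$.

## 4 Smoothness Separation: The Budget Determines the Memorization Ratio

The answer is expressed through a logistic function whose slope has been capped.

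**Definition 4.1.** For $\lambda\ge1/4$, let $\varphi_\lambda=\mathrm{sig}$. For $0<\lambda<1/4$, take the unique line $L$ of slope $\lambda$ that meets $\mathrm{sig}$ at three points $a_1<a_0<a_2$ and satisfies
$$\int_{a_1}^{a_2}(L-\mathrm{sig})(v)\,(1+e^{-v})\,dv=0 .$$
The *gate* $\varphi_\lambda$ equals $L$ on the *ramp* $[a_1,a_2]$ and equals $\mathrm{sig}$ elsewhere. For $\kappa\in(0,\infty]$ define
$$r(\kappa)=\left[\int_{\mathbb R}\exp\Big(v-2\int_{-\infty}^v\varphi_{\kappa/2}\Big)dv\right]^{-1}.$$

**Proposition 4.2.** The function $r$ is continuous. It equals $1$ for $\kappa\ge1/2$ and lies in $(0,1)$ for $\kappa<1/2$. As $\kappa\to0$,
$$\log r(\kappa)=-\frac1{2\kappa}+O(\log(1/\kappa)).$$

**Theorem 4.3 (Memorization law).** Suppose Assumption 3.1 holds. Fix $\rho\in(0,1]$, let $\Lambda/\log n\to\kappa\in[0,\infty]$, and let $s$ be $\delta$-optimal.

(i) If $\kappa>0$ and $\delta\to0$, then
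$$\mathrm{TV}\big(Q_s,\ (1-q)P_{t_0}+q\hat P_{t_0}\big)\to0,\qquad q=1-(1-\rho)^{r(\kappa)},$$
and the memorization ratio tends to $q$.

(ii) If $\kappa=0$, $\rho<1$ and $\delta\le1/n$, then $\mathrm{TV}(Q_s,P_{t_0})\to0$ and the memorization ratio tends to $0$.

Proposition 4.2 is proved in Appendix A.4 and Theorem 4.3 in Appendix C. We discuss what the theorem says.

**The relevant scale is $\log n$.** Near the collapse time $t_*=\log\frac d{2\log n}$, the posterior weight of a sample is the logistic function of its log-odds $v$. One unit of slope in $v$ costs $2\log n$ of budget, and the logistic function needs slope $1/4$. The far larger slopes found by Ye et al. occur between samples at small noise, where neither the loss nor the sampler has appreciable mass.

**A smaller budget raises a barrier.** We prove that every near-minimizer replaces the logistic weight by the gate. Along the sampler, each log-odds then has drift $\varphi(v)-\frac12$, so a sample is copied only if its log-odds diffuses over a barrier. The number $r$ is the crossing rate relative to the unconstrained model. It turns the probability $1-\rho$ of no crossing into $(1-\rho)^r$. In particular, a budget $o(\log n)$ removes the duplicates even when they make up 99% of the training stream.

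**Smoothness at small noise is irrelevant.** The proof uses the value of $\Lambda$ only for $|t-t_*|\le1$. The theorem is unchanged if the budget at all other times is replaced by any bounded schedule that is at least $\Lambda_0$.

Our second theorem concerns the empirical loss itself.

**Theorem 4.4 (Threshold for forced memorization).** Suppose Assumption 3.1 holds and $\rho=1$.

(i) If $\liminf\Lambda/\log n>0$, every $o(1)$-optimal $s$ satisfies $\mathrm{TV}(Q_s,\hat P_{t_0})\to0$.

(ii) If $\Lambda=o(\log n)$, some $o(1)$-optimal $s$ satisfies $\mathrm{TV}(Q_s,P_{t_0})\to0$.

The proof is in Appendix D. Part (i) shows that being unable to represent the empirical score is no protection against memorization. Part (ii) is an existence statement: below the threshold, near-minimization is compatible with generating the ground truth.

## 5 Loss Comparison: Overfitting Does Not Determine Memorization

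**Proposition 5.1.** In the setting of Theorem 4.3, $\hat{\mathcal L}(s)=O(\log n)$, whereas the expectation of $\hat{\mathcal L}(\nabla\log p_t)$ over the dataset is $\Omega(d)$. If $\rho<1$ and $\kappa>0$, then
$$\mathcal L(s)-\mathcal L(\nabla\log p_t)\to2\log\frac1{1-\rho}.$$

The proof is in Appendix D.

**The loss gap closes on both sides.** Every trained model fits the $n$ samples almost as well as the empirical score, on the scale of the gap. This includes the models that never copy them.

**The test loss does not move.** As $\kappa$ ranges over $(0,1/2]$, the memorization ratio takes every value in $(0,\rho]$. The limiting excess test loss stays the same.

## 6 Conclusions and Limitations

A Lipschitz constraint affects memorization through a single noise level, and only when the budget is below $\frac12\log n$. If weight decay helps in this setting at larger Lipschitz constants, its benefit must come from something other than the Lipschitz bound.

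Our results have several limitations. They are asymptotic, the error terms decay slowly, and $\Lambda_0$ is not optimized. The log-Sobolev assumption excludes well-separated mixtures. We treat the continuous-time stochastic sampler and do not model network size or training dynamics. Finally, the generalization in Theorem 4.3 uses the fresh part of the stream: smoothness removes the duplicates, but does not by itself learn $P_{\rm data}$ from $n$ samples.

## Appendix A. Reductions and Supporting Lemmas

Throughout, $n$ is large. In Appendices A and B, $\rho$ may depend on $n$ as long as it stays bounded away from zero. We use Kirszbraun's theorem: a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant.

### A.1 Change of variables

Put
$$b=\sqrt{2\log n},\qquad \mu=d^{-1/3}\le n^{-c},\qquad e_i=x_i/\|x_i\|,\qquad e_0=0 .$$
A factor $n^{-c}$ absorbs every power of $b$. By Gaussian concentration under the log-Sobolev inequality, with probability tending to one,
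$$\big|\|x_i\|/\sqrt d-1\big|\le\mu,\qquad|\langle e_i,e_j\rangle|\le\mu\quad(i\ne j).$$
Fix such a dataset.

A draw from $P_{t_0}$ has squared distance $(2+o(1))d$ to every sample. A draw from $\hat P_{t_0}$ has squared distance $(2-2\alpha_{t_0}+o(1))d$ to one sample and $(2+o(1))d$ to the others. Since $1-\alpha_{t_0}<0.1$, the claims about memorization ratios follow from those about total variation.

We use stochastic localization coordinates (Montanari, 2023):
$$\tau=\frac{d\alpha_t^2}{\sigma_t^2},\qquad y=\frac{\sqrt d\,\alpha_t}{\sigma_t^2}x,\qquad D(y,\tau)=\frac{x+\sigma_t^2s(x,t)}{\alpha_t\sqrt d}.$$
Then $\tau\in[\tau_{\min},\tau_{\max}]$, with $\tau_{\min}\le1$ and $4d\le\tau_{\max}\le de^{\sqrt d}$. The constraint says that $D(\cdot,\tau)$ is $\lambda_\tau$-Lipschitz, where $\lambda_\tau=\Lambda/\tau$. The sampler becomes $dY=D\,d\tau+dW$.

Draw a label $I$ that equals $0$ with probability $1-\rho$ and each $i\ge1$ with probability $\rho/n$. Let $\sqrt dX$ be a fresh draw from $P_{\rm data}$ if $I=0$, and $x_I$ otherwise. Put $Y_\tau=\tau X+B_\tau$ for a Brownian motion $B$. Call this law $\mathbb P$, and write $\mathbb P_k$ for its conditioning on $I=k$. Define
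$$D^*=\mathbb E[X|Y_\tau],\qquad m=\mathbb E_0[X|Y_\tau],\qquad O=\mathbb E[X|Y_\tau,I].$$
In its own filtration, $Y$ is a diffusion with drift $D^*$ under $\mathbb P$ and drift $m$ under $\mathbb P_0$. Because $T\ge2\log d$, starting the sampler from the marginal of either law changes its output by $o(1)$ in total variation.

Up to an additive constant, $\mathcal L_\rho=\int\ell_\tau(D)\,d\tau$, where $\ell_\tau(D)=\mathbb E\|D-O\|^2$. For each $\tau$, the feasible maps form a closed convex subset of $L^2$, so $\ell_\tau$ has a unique feasible minimizer. It is measurable in $\tau$, being a limit of minimizers over finite parts of a countable dense family. Hence the pointwise excess $\epsilon_\tau=\ell_\tau(D)-\min\ell_\tau$ satisfies $\int\epsilon_\tau\,d\tau\le\delta$.

**Lemma A.1.** Let $U$ have Poincaré constant $c_P$, and let $Y=aU+\mathsf N(0,\varsigma I)$. Conditional expectation between $U$ and $Y$, in either direction, multiplies variances by at most $c_Pa^2/\varsigma$.

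*Proof.* Gaussian integration by parts gives $\|\nabla_u\mathbb E[f(Y)|U=u]\|^2\le(a^2/\varsigma)\mathrm{Var}(f(Y)|U=u)$. Apply the Poincaré inequality. The other direction is the adjoint operator. ∎

In particular,
$$\mathbb E_0\|m\|^2\le C_0\tau/d.\tag{1}$$

For $\tau\le2b^2$ we use the *ideal model* $\bar{\mathbb P}$, in which $Y_\tau=\tau e_I+B_\tau$. By (1) and Girsanov's theorem, the path laws $\mathbb P_k$ and $\bar{\mathbb P}_k$ on this interval are within $n^{-c}$ in total variation. Also $\mathbb E\|O-e_I\|^2\le n^{-c}$. Write $\bar\ell_\tau(D)=\bar{\mathbb E}\|D-e_I\|^2$.

Let $\Pi$ be the projection onto $H=\mathrm{conv}(e_0,\dots,e_n)$, and let $\tilde D=\Pi D$. This map is feasible, and $\|D-e_I\|^2\ge\|D-\tilde D\|^2+\|\tilde D-e_I\|^2$. Hence every feasible $H$-valued $D'$ satisfies
$$\mathbb E\|D-\tilde D\|^2+\bar\ell_\tau(\tilde D)\le\bar\ell_\tau(D')+2\epsilon_\tau+n^{-c}.\tag{2}$$
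Taking $D'=\tilde D$ gives $\mathbb E\|D-\tilde D\|^2\le2\epsilon_\tau+n^{-c}$. All of this also applies to $D^*$, with $\Lambda=\infty$ and $\epsilon_\tau=0$.

Finally, set
$$l_i=\langle Y_\tau,e_i\rangle-(\tau+b^2)/2,\qquad\text{so that}\quad d\bar{\mathbb P}_i/d\bar{\mathbb P}_0=ne^{l_i}.$$
Under $\bar{\mathbb P}_k$, the *nominal law* of $l_i$ is $\mathsf N(\tau\mathbf 1_{k=i}-(\tau+b^2)/2,\ \tau)$.

**Lemma A.2.** Let $i\ne j$, $\tau,\tau'\in[b^2/2,2b^2]$ and $f,g:\mathbb R\to[0,1]$. Then $\bar{\mathbb E}_k[f(l_i(\tau))g(l_j(\tau'))]$ equals $1+O(n^{-c})$ times the product of the two nominal expectations, plus $O(n^{-10})$.

*Proof.* The pair is Gaussian with correlation at most $\mu$ in absolute value. Its means are within $2b^2\mu$ of the nominal ones. On $[-b^3,b^3]^2$ the ratio of the two densities is $1+O(\mu b^4)$. Both laws give the complement mass at most $e^{-cb^4}$. ∎

### A.2 Away from the collapse time

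**Lemma A.3.** Let $\max(b\log b,\,64b^2/\Lambda)\le w\le b^2/2$ and $\tau_\pm=b^2\pm w$. Put $\Delta=\exp(-c\min(w^2/b^2,\sqrt b))$. Then
$$\int_{\tau<\tau_-}\mathbb E\|D\|^2d\tau+\int_{\tau>\tau_+}\mathbb E\|D-O\|^2d\tau\le C(\delta+\Delta),$$
and the same holds for $D^*$.

*Proof. Early times.* Since $D^*$ is a martingale, $\mathbb E\|D^*\|^2$ increases with $\tau$. At $\tau_-$, a change of measure gives
$$\mathbb E\|D^*\|^2=\bar{\mathbb E}\langle\Pi D^*,e_I\rangle+O(n^{-c})\le\bar{\mathbb P}_1(l_1>-\sqrt b)+\bar{\mathbb E}_0\Big\|\sum_ie^{l_i}\mathbf 1_{l_i\le-\sqrt b}\,e_i\Big\|+O(n^{-c}).$$
The probability is at most $e^{-cw^2/b^2}$. The vector has second moment at most $e^{-\sqrt b}+2\mu$. Comparing $D$ with the feasible map $0$ gives $\mathbb E\|D-D^*\|^2\le\epsilon_\tau+\mathbb E\|D^*\|^2$, which proves the first bound.

*Late times.* Put $g=(\tau-b^2)/8$ and $y_j=\langle y,e_j\rangle$. Define $D'$ on $n+1$ sets:

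- $D'=m$ where $\|m\|\le2$ and all $y_j\le\tau-2g$;
- $D'=x_i/\sqrt d$ where $y_i\ge\tau-g$ and all other $y_j\le\tau-2g$.

These sets are at distance at least $g$ from each other, and $4/g\le\lambda_\tau$ by the choice of $w$. So $D'$ is $\lambda_\tau$-Lipschitz. Extend it and project onto the ball of radius $2$.

Under $\mathbb P_k$, the point $Y_\tau$ misses the $k$-th set with probability at most
$$e^{-cg^2/\tau}+ne^{-(\tau-3g)^2/(2\tau)}+Cne^{-cd/b^2}.$$
The first two terms are Gaussian tails, and the second is at most $e^{-g}$. The third covers, for $k=0$, the events $\langle X,e_j\rangle>g/\tau\ge c/b$ and $\|m\|>2$. The tail of $\|m\|$ follows from that of $\|X\|$ by Jensen's inequality. Cauchy–Schwarz and $\tau_{\max}\le de^{\sqrt d}$ now give
$$\int_{\tau>\tau_+}\mathbb E_k\|D'-O\|^2d\tau\le C\Delta\quad\text{for every }k.\tag{3}$$
Finally, $\ell_\tau(D)\le\ell_\tau(D')+\epsilon_\tau$. ∎

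### A.3 From drifts to samples

Let $(\mathbb P',D')$ be either $(\mathbb P,D^*)$ or $(\mathbb P_0,m)$, and let $\tau_1\le2b^2$. Define the *energy*
$$\mathcal E(\tau)=\int_{\tau_{\min}}^\tau\|D-D'\|^2 .$$
Let $f$ be the Girsanov density that changes the drift from $D'$ to $D$ until time $\tau_1$ or until $\mathcal E$ reaches $K$, whichever comes first. Put $\mathbb Q^K=f\,\mathbb P'$. This is a law on paths and labels. Let $\mathbb Q$ be the path law of the sampler with the same initial marginal. The drifts are square integrable along every continuous path, so Girsanov's formula applies (Liptser and Shiryaev, 2001, Chapter 7).

**Lemma A.4.**

(a) $\mathbb Q^K(\Gamma)\le e^{K/2}\,\mathbb P'(\Gamma)^{1/2}$ for every event $\Gamma$.

(b) The law of $Y_{\tau_{\max}}$ under $\mathbb Q^K$ is within $Ce^{K/2}b/\sqrt d$ in total variation of $\sum_k\mathbb Q^K(I=k)\,\mathrm{Law}_{\mathbb P_k}(Y_{\tau_{\max}})$.

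(c) For every $\zeta>0$, the path laws satisfy
$$\mathrm{TV}(\mathbb Q,\mathbb Q^K)\le\sqrt\zeta+\mathbb Q^K\big(\mathcal E(\tau_1)\ge K\ \text{ or }\ \mathcal E(\tau_{\max})-\mathcal E(\tau_1)\ge\zeta\big).$$

*Proof.* The stopped exponential martingale has $\mathbb E'f^2\le e^K$, which gives (a).

Under each $\mathbb P_k$, the process $Y$ is Markov and $U=Y_{\tau_{\max}}/\tau_{\max}$ has Poincaré constant at most $C/d$. Given $U$, the law of $Y_{\tau_1}$ is $\mathsf N(\tau_1U,\tau_1(1-\tau_1/\tau_{\max})I)$. Lemma A.1 yields $\mathrm{Var}_k(\mathbb E_k[f|U])\le C(b^2/d)\,\mathbb E_kf^2$, and (b) follows.

For (c), consider the process that follows $D$ until the displayed event occurs, and $D'$ afterwards. By Pinsker's inequality it is within $\sqrt\zeta/2$ of $\mathbb Q^K$. It agrees with the sampler unless the event occurs. ∎

### A.4 The gate and the proof of Proposition 4.2

**Lemma A.5.** Let $p$ be a positive, bounded, continuous weight and let $\lambda<1/4$. Exactly one line of slope $\lambda$ satisfies Definition 4.1 with $dv$ replaced by $p(v)dv$. The resulting gate $\varphi$ is $\lambda$-Lipschitz and depends continuously on $(\lambda,p)$. It tends to $\mathrm{sig}$ as $\lambda\uparrow1/4$. Its ramp contains $0$ and is shorter than $1/\lambda$. Moreover:

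(a) $\int\varphi e^{-v}p=\int(1-\varphi)p$, both over the ramp and over $\mathbb R$.

(b) $\int(\psi-\varphi)(\varphi-\mathrm{sig})(1+e^{-v})p\ge0$ for every $\lambda$-Lipschitz $\psi$.

(c) Suppose $p$ varies by a factor of at most $2$ on the ramp. Then $\int_{a_1}^{a_2}\varphi^2e^{-v}dv\le5$. If also $\lambda\le1/5$, then $\varphi(a_1)\le2\lambda$, $1-\varphi(a_2)\le2\lambda$ and $e^{-a_1}\le C\lambda^{-2}$.

*Proof.* The lines with three crossings lie between two tangent lines. The defining integral is negative at the lower tangent and positive at the upper one. Its derivative in the intercept is $\int_{a_1}^{a_2}(1+e^{-v})p>0$. This gives existence, uniqueness and continuity. The ramp contains both solutions of $\mathrm{sig}'=\lambda$, so it contains $0$ and $\mathrm{sig}'\le\lambda$ outside it. It shrinks to a point as $\lambda\uparrow1/4$.

Part (a) follows from $(\varphi-\mathrm{sig})(1+e^{-v})=\varphi e^{-v}-(1-\varphi)$.

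For (b), let $\Psi(v)=\int_{-\infty}^v(\varphi-\mathrm{sig})(1+e^{-u})p\,du$. It vanishes off the ramp, increases on $[a_1,a_0]$ and decreases on $[a_0,a_2]$, so $\Psi\ge0$. The integral in (b) equals $\int\Psi(\lambda-\psi')\ge0$.

For (c), part (a) gives $\int_{a_1}^{a_2}\varphi e^{-v}dv\le2/\lambda$. Integration by parts then bounds $\int_{a_1}^{a_2}\varphi^2e^{-v}$ by $\frac14+4$. The endpoint bounds follow from $\mathrm{sig}'(a_i)\le\lambda$. They show that the ramp has length at least $1$, so $c\lambda e^{-a_1}\le2/\lambda$. ∎

*Proof of Proposition 4.2.* Take $p=1$ and $\lambda=\kappa/2$. Continuity follows from the lemma. For $\varphi=\mathrm{sig}$, the integrand defining $1/r$ is $\mathrm{sig}'$, so $r=1$. For every $\lambda$,
$$\int\varphi^2e^{-v}=2\int\varphi'(1-\varphi)+2\int\varphi'(\varphi-\mathrm{sig})(1+e^{-v})=1.\tag{4}$$
Apply Jensen's inequality to the density $\mathrm{sig}'$, and then apply (4) to both $\varphi$ and $\mathrm{sig}$. This gives
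$$\log\frac1r\ge-2\int(\varphi-\mathrm{sig})(1-\mathrm{sig})=\int(\varphi-\mathrm{sig})^2e^{-v},$$
which is positive for $\lambda<1/4$.

For small $\lambda$, part (c) shows that the concave exponent $v-2\int^v\varphi$ has maximum $a_1+\frac1{4\lambda}+O(1)$, with $|a_1|=O(\log\frac1\lambda)$. Its slope has absolute value at most $1$ everywhere and at least $1/5$ off the ramp. So $1/r$ lies between $c$ and $C/\lambda$ times the exponential of the maximum. ∎

## Appendix B. The Trained Denoiser near the Collapse Time

In this appendix $b^{1.1}\le\Lambda\le\infty$. We take $w=b\log b$, $J=[\tau_-,\tau_+]$ and $V=3b^{0.9}$. For $\tau\in J$ define
$$z(\tau)=1-\rho+\rho\,\bar{\mathbb P}_1(l_1\le-\sqrt b)+b^{-10},\qquad v_i=l_i+\log(\rho/z).$$
Thus $z$ is essentially the training mass that still looks like pure noise, and $v_i$ is the log-odds of sample $i$ against that mass.

Let $p$ be the density of $v_1$ under $\bar{\mathbb P}_1$, and let $\pi=p(0)\le1/b$. This density is Gaussian with variance $\tau$ and mean $O(b\log b)$. Direct calculation and the Mills ratio bound give, uniformly on $J$,
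$$\begin{gathered}p(v)\le\pi e^{C|v|(\log b)/b},\qquad p(v)=(1+o(1))\pi\ \text{ for }|v|\le3V,\\ z'=-(1+o(1))\rho\pi/2,\qquad \pi/z\le C(\log b)/b.\end{gathered}\tag{5}$$
In particular $\int_J\pi\,d\tau\le C$.

Under $\bar{\mathbb P}_0$, each $v_i$ has density $\frac\rho{nz}e^{-v}p(v)$. Put $\mathfrak m(f)=\int f(1+e^{-v}/z)p$. For bounded $f,g\ge0$, Lemma A.2 gives
$$\bar{\mathbb E}_k\sum_if(v_i)\le2\mathfrak m(f),\qquad\bar{\mathbb E}_k\sum_{i\ne j}f(v_i)g(v_j)\le2\mathfrak m(f)\mathfrak m(g),\tag{6}$$
up to additive errors $O(n^{-5})$, which we suppress.

Let $\varphi_\tau$ denote the gate with slope $\lambda_\tau$ and weight $p$, or $\mathrm{sig}$ if $\lambda_\tau\ge1/4$. Its ramp lies in $(-V,V)$. Set
$$G=\sum_i\varphi_\tau(v_i)e_i,\qquad\nu=n\bar{\mathbb E}_0\varphi_\tau(v_1)^2=\frac\rho z\int\varphi_\tau^2e^{-v}p.$$
Lemma A.5 and (5) give
$$\int\varphi_\tau e^{-v}p\le1,\qquad\mathfrak m(\varphi_\tau)\le2b^{10},\qquad\nu\le C\pi/z.\tag{7}$$

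**Proposition B.1.** For $\tau\in J$,
$$R_\tau:=z\bar{\mathbb E}_0\|\tilde D-G\|^2+\frac\rho n\sum_i\bar{\mathbb E}_i\big[\|\tilde D-\varphi_\tau(v_i)e_i\|^2;\,l_i>-\sqrt b\big]\le2\epsilon_\tau+C\nu\pi V+Cb^{-10}.$$
Consequently $\int_JR_\tau\,d\tau\le2\delta+o(1)$.

*Proof.* Write $\varphi=\varphi_\tau$ and $\ell^\circ=z\nu+\rho\int(1-\varphi)^2p$. We show that $\tilde D$ has loss at least about $\ell^\circ+R_\tau$, and that a feasible map has loss about $\ell^\circ$.

**Step 1. Lower bound.** Let $\mathcal Z=1-\rho+\rho\sum_ie^{l_i}\mathbf 1_{l_i\le-\sqrt b}$. Under $\bar{\mathbb P}_0$ it has mean $z-b^{-10}$. By Lemma A.2 its variance is at most $e^{-\sqrt b}+n^{-c}$. Changing measure on $\{l_i\le-\sqrt b\}$ gives
$$\bar\ell_\tau(\tilde D)=\bar{\mathbb E}_0[\mathcal Z\|\tilde D\|^2]+\frac\rho n\sum_i\bar{\mathbb E}_i\big[\|\tilde D\|^2\mathbf 1_{l_i>-\sqrt b}-2\langle\tilde D,e_i\rangle+1\big].$$
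Since $\|\tilde D\|\le1$, we may replace $\mathcal Z$ by $z$ at a cost $O(b^{-10})$.

Let $\psi_i(v)=\bar{\mathbb E}_0[\langle\tilde D,e_i\rangle\,|\,v_i=v]$. The component of $Y_\tau$ orthogonal to $e_i$ is independent of $v_i$, and has the same law under $\bar{\mathbb P}_0$ and $\bar{\mathbb P}_i$. So $\psi_i$ is $\lambda_\tau$-Lipschitz, and it is also the conditional mean under $\bar{\mathbb P}_i$. Put $\psi=\frac1n\sum_i\psi_i$.

Expand the first square around $G$. By (6) and (7), $\bar{\mathbb E}_0\|G\|^2=\nu+O(n^{-c})$, so
$$z\bar{\mathbb E}_0\|\tilde D\|^2=z\bar{\mathbb E}_0\|\tilde D-G\|^2+\rho\int(2\varphi\psi-\varphi^2)e^{-v}p+O(n^{-c}).$$
Expand the other squares around $\varphi(v_i)e_i$. This produces the second part of $R_\tau$, plus $\rho\int(2\varphi\psi-\varphi^2)p$ restricted to $l>-\sqrt b$. By (7), removing the restriction costs at most $3e^{-\sqrt b/2}$. Collecting terms,
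$$\bar\ell_\tau(\tilde D)=R_\tau+\ell^\circ+2\rho\int(\psi-\varphi)(\varphi-\mathrm{sig})(1+e^{-v})p+O(b^{-10}).$$
The integral is nonnegative by Lemma A.5(b).

**Step 2. A competitor.** Let $\lambda'=\min(\lambda_\tau,1)$ and
$$\phi(v)=\big(\varphi(\min(v,V))-b^{-10}\big)_++\min\big(2,\lambda'(v-V)_+\big),\qquad G'=\sum_i\phi(v_i)e_i.$$
The function $\phi$ is nondecreasing and $\lambda'$-Lipschitz, and it exceeds $2.9$ for $v\ge3V$.

Let $\Omega$ be the set of $y$ at which at most $k=b^{30}$ of the $\phi(v_i)$ are nonzero. By (6), (7) and Markov's inequality, its complement has probability $O(b^{-10})$. For $y,y'\in\Omega$, put $c_i=\phi(v_i)-\phi(v_i')$. Then
$$\frac{\|G'(y)-G'(y')\|^2}{1+2k\mu}\le\sum_ic_i^2\le\lambda'\sum_ic_i(v_i-v_i')=\lambda'\langle G'(y)-G'(y'),y-y'\rangle.$$
So $G'/(1+2k\mu)$ is $\lambda_\tau$-Lipschitz on $\Omega$. Extend it and project onto $H$. The resulting feasible map $D'$ equals $\Pi G'+O(n^{-c})$ on $\Omega$.

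Outside a further event of probability $O(b^{-10})$, we have $v_j\le V$ for all $j\ne I$. Up to errors $O(b^{-10})$, the quantity $\|\Pi G'-e_I\|^2$ is then bounded as follows.

- If $I=0$, it is at most $\sum_j\varphi(v_j)^2$.
- If $I=i$ and $v_i\le3V$, it is at most $(1-\varphi(v_i))^2+\sum_{j\ne i}\varphi(v_j)^2$. Here we use that $\Pi$ is a contraction and that $\Pi(ae_i)=e_i$ for $a\ge1$.
- If $I=i$ and $v_i>3V$, it is zero, because $\langle G'-e_i,e_j-e_i\rangle\le0$ for all $j\ge0$.

We have $1-\rho+\rho\bar{\mathbb P}_1(v_1\le3V)\le z+C\pi V$. Lemma A.2 therefore gives
$$\bar\ell_\tau(D')\le\ell^\circ+C\nu\pi V+Cb^{-10}.$$
Combine this with Step 1 and (2). The integrated bound follows from $\nu V\le Cb^{-0.1}\log b$. ∎

Write $o_P(1)$ for convergence to zero in $\mathbb P$-probability, and let $E=\{\max_iv_i\le V\}$.

**Corollary B.2.** If $\delta\to0$, then for every fixed $\eta>0$,
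$$\int_J\|D-e_I\|^2\mathbf 1_{E^c}\,d\tau=o_P(1),\qquad\int_{J\cap\{z\ge\eta\}}\|D-G\|^2\mathbf 1_E\,d\tau=o_P(1).$$

*Proof.* By (2), it suffices to bound ideal expectations with $\tilde D$ in place of $D$. On $E^c$ we have $v_I>V$, except with probability at most $2e^{-V}/z+n^{-5}$. In that case $\varphi_\tau(v_I)\ge1-e^{-V}$, and Proposition B.1 gives the first claim.

For the second claim, the event $E\cap\{I\ne0,\,l_I>-\sqrt b\}$ contributes at most $2R_\tau+C\nu\pi V+n^{-c}$, by Lemma A.2. The rest contributes at most
$$\bar{\mathbb E}_0[\mathcal Z\|\tilde D-G\|^2]\le2R_\tau+\bar{\mathbb E}_0[\mathcal Z\|\tilde D-G\|^2;\ \mathcal Z>2z].$$
The last term is $O(b^{-10})$. To see this, use $\|G\|^2\le\sum\varphi_\tau(v_i)+\mu(\sum\varphi_\tau(v_i))^2$, Cauchy–Schwarz with the variance bound for $\mathcal Z$, and (6). ∎

## Appendix C. Proof of Theorem 4.3

By passing to subsequences, we may assume that one of the following three cases holds.

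### C.1 The case $\kappa>0$

We use the notation of Appendix B and the reference law $(\mathbb P,D^*)$.

If $\rho<1$, put $\eta=1-\rho$ and $\tau_1=\tau_+$. If $\rho=1$, fix $\eta\in(0,1)$ and choose $\tau_1$ with $z(\tau_1)=\eta$. In both cases $z\ge\eta$ on $J_1=[\tau_-,\tau_1]$, $z(\tau_-)\to1$ and $z(\tau_1)\to\eta$. Constants may now depend on $\eta$ and $\kappa$.

Let $\varphi$ be the gate of Definition 4.1 with slope $\kappa/2$, and let $r=r(\kappa)$. By Lemma A.5 and (5), $\varphi_\tau\to\varphi$ uniformly. Both functions equal $\mathrm{sig}$ outside a fixed interval $[-A,A]$. Let $N=\#\{i:|v_i|\le A\}$. By (6), $\bar{\mathbb E}N\le C\pi$ and $\bar{\mathbb E}N^2\le C$. Hence Corollary B.2 remains true with $G=\sum_i\varphi(v_i)e_i$, which we use from now on.

Apply that corollary to both $D$ and $D^*$, together with Lemma A.3. Uniformly for $\tau\in J_1$,
$$\mathcal E(\tau)\le2\int_{\tau_-}^\tau N\mathbf 1_E+o_P(1).\tag{8}$$

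**Step 1. An approximate martingale.** Define
$$\mathcal A=(\varphi-\tfrac12)\partial+\tfrac12\partial^2,\qquad S(v)=r\int_{-\infty}^v\exp\Big(u-2\int_{-\infty}^u\varphi\Big)du.$$
Then $\mathcal AS=0$, $S(\infty)=1$, and $S=r\,\mathrm{sig}$ on $(-\infty,-A]$.

Let $\chi(v)=\chi_0(v/\sqrt b)$, where $\chi_0$ increases smoothly from $0$ at $-2$ to $1$ at $-1$. Put
$$F=S\chi,\qquad M=\prod_i(1-F(v_i)),\qquad M_i=\prod_{j\ne i}(1-F(v_j)).$$
The process $M\in[0,1]$ is a smooth indicator that no sample has crossed the barrier. We have $0\le F'\le Ce^{-|v|}\mathbf 1_{v\ge-2\sqrt b}$ and $1-F\le Ce^{-v}$. By (5),
$$\mathfrak m(F')\le C\pi\sqrt b,\qquad\mathfrak m(F'^2)\le C\pi,\qquad\mathfrak m(F\mathbf 1_{v\le V})\le C\pi V=o(1).\tag{9}$$
Since $\nabla M=-\sum_iM_iF'(v_i)e_i$, it follows that $\bar{\mathbb E}\int_{J_1}\|\nabla M\|^2\le C$.

When $Y$ has drift $D$, the drift of $v_i$ is $\langle D,e_i\rangle-\frac12-z'/z$. Let $h=\mathcal AF/(1-F)$. By Itô's formula, the drift of $M$ is
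$$-M\sum_ih(v_i)+\frac{z'}z\sum_iM_iF'(v_i)+\langle\nabla M,D-G\rangle+O\Big(\mu\sum_iF'(v_i)\sum_j(F'+\varphi)(v_j)\Big).$$
We estimate these four functions of the path under $\mathbb P$.

For the first, $h$ is supported on $[-2\sqrt b,-\sqrt b]$, where $h=\frac r2e^v(\chi'+\chi''+O(e^{-\sqrt b}))$. By Lemma A.2 and (5), under every $\bar{\mathbb P}_k$ the sum $\sum_ih(v_i)$ has variance $O(e^{-\sqrt b})$. Up to an error $O(e^{-\sqrt b})$, its mean is
$$\frac\rho z\int he^{-v}p=(1+o(1))\frac{r\rho\pi}{2z}=-(1+o(1))\frac{rz'}z .$$

The integral of the absolute value of each remaining term is $o_P(1)$. For the second and fourth terms this follows from (6), (7) and (9). For the third term on $E$, use Cauchy–Schwarz and Corollary B.2. On $E^c$, use $\|\nabla M\|\le Ce^{-V}(1+\sum_iF'(v_i))$.

Thus, as long as the drift is $D$,
$$dM=\Big(r\frac{z'}zM+\xi\Big)d\tau+\langle\nabla M,dW\rangle,\qquad\int_{J_1}|\xi|=o_P(1).\tag{10}$$

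**Step 2. The energy is tight.** We have $\|\nabla M\|^2\ge\sum_iM_i^2F'(v_i)^2-\mu(\sum_iF'(v_i))^2$. An index counted by $N$ contributes at least $c$ to the first sum, unless $\sum_{j\ne i}F(v_j)>1/2$. By (6) and (9), the expected number of such exceptional indices on $E$ is at most $C\pi^2V$, whose integral is $o(1)$. So (8) becomes
$$\mathcal E(\tau)\le C\int_{\tau_-}^\tau\|\nabla M\|^2+o_P(1).\tag{11}$$

Fix $K$. By Lemma A.4(a), every $o_P(1)$ term also vanishes in $\mathbb Q^K$-probability. Let $\vartheta$ be the first time in $J_1$ at which $\mathcal E\ge K$ or $\int|\xi|\ge1$, and let $\vartheta=\tau_1$ if there is none.

Under $\mathbb Q^K$, equation (10) holds up to $\vartheta$. Its martingale part is bounded there by $2+\log(2/\eta)$, because $M\in[0,1]$. Hence the expectation of $\int_{\tau_-}^\vartheta\|\nabla M\|^2$ is bounded independently of $K$. By (11) and Markov's inequality,
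$$\mathbb Q^K\big(\vartheta<\tau_1\text{ or }\mathcal E(\tau_1)\ge K\big)\le C/K+o(1).\tag{12}$$

**Step 3. The probability of copying.** Let $\Gamma=\{I\ne0,\ v_I(\tau_1)>2V\}$. The following hold with $\mathbb P$-probability tending to one.

- No $v_j$ with $j\ne I$ reaches $V$ on $J$, by the maximal inequality for exponential martingales.
- If $I\ne0$, then $v_I(\tau_-)<-2V$ and $|v_I(\tau_1)|>2V$.
- The process $v_I$, whose ideal drift is at least $1/2$, stays positive after reaching $V$. On $\Gamma$, it stays above $V$ on $[\tau_1,\tau_+]$.

Together with (9), these give $M_{\tau_-}=1-o_P(1)$ and $M_{\tau_1}=1-\mathbf 1_\Gamma+o_P(1)$. By (10), $z^{-r}M$ has drift $z^{-r}\xi$. Optional stopping at $\vartheta$ and (12) yield
$$\mathbb Q^K(\Gamma^c)=\eta^r+O(1/K)+o(1).\tag{13}$$

**Step 4. All samples are copied equally.** Let $\mathcal I\subset[n]$ have size $an$. Define $M^{\mathcal I}$ as the product over $\mathcal I$ only. Let $\vartheta'$ be the first time some $v_i$ reaches $V$, capped at $\tau_1$.

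Before $\vartheta'$, the calculation of Step 1 applies to $M^{\mathcal I}$, with the mean of $\sum h(v_i)$ multiplied by $a$. By (9), $\bar{\mathbb E}[(1-M^{\mathcal I})\mathbf 1_E]=o(1)$. So the drift of $M^{\mathcal I}$ is $arz'/z$, plus a term whose absolute value has integral $o_P(1)$.

With probability tending to one, $\vartheta'$ is the capped hitting time of $v_I$, or $\tau_1$ if $I=0$. Given the path of $v_I$, every other $l_j$ at that time is Gaussian, with mean and variance within $n^{-c}$ of the nominal ones. The density comparison in Lemma A.2 and (9) then give $\sum_{j\ne I}F(v_j(\vartheta'))=o_P(1)$. Hence
$$1-M^{\mathcal I}_{\vartheta'}=\mathbf 1_\Gamma\mathbf 1_{I\in\mathcal I}+o_P(1).$$
Optional stopping, localized as in Step 2, shows that
$$\mathbb Q^K(\Gamma,\,I\in\mathcal I)=ar\,\mathbb E_{\mathbb Q^K}\int_{\tau_-}^{\vartheta'}\frac{|z'|}z\,d\tau+O(1/K)+o(1),$$
uniformly in $\mathcal I$. Comparing with $\mathcal I=[n]$ and using (13), this equals $a(1-\eta^r)+O(1/K)+o(1)$.

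**Step 5. Conclusion.** Suppose $\rho<1$. Then $\Gamma$ agrees with $\{I\ne0\}$ up to vanishing probability, and Lemma A.3 gives $\mathcal E(\tau_{\max})-\mathcal E(\tau_1)=o_P(1)$. Lemma A.4 and Steps 2–4 bound the total variation in the theorem by $O(1/K)+o(1)$. Let $K\to\infty$.

Suppose $\rho=1$. On $\Gamma$, the energy after $\tau_1$ is $o_P(1)$, by Corollary B.2 and Lemma A.3 applied to $D$ and $D^*$. The same argument gives $\mathrm{TV}(Q_s,\hat P_{t_0})\le2\eta^r+O(1/K)+o(1)$. Let $K\to\infty$ and then $\eta\to0$. ∎

### C.2 The case $b^{1.1}\le\Lambda=o(b^2)$

We use the reference law $(\mathbb P_0,m)$ and $\tau_1=\tau_+$. By Lemma A.3, the energy outside $J$ is $o_P(1)$. By Lemma A.4, it suffices to find a constant $K$ with $\mathbb P_0(\mathcal E(\tau_+)\ge K)\to0$. By Proposition B.1, (1), (2) and (6), this reduces to showing that $\int_J\sum_i\varphi_\tau(v_i)^2$ is bounded by a constant with $\bar{\mathbb P}_0$-probability tending to one.

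Put $\lambda=\Lambda/b^2\to0$ and $L=\log(1/\lambda)$. Each $e^{l_i}$ is a martingale of mean $1/n$. So all $l_i$ stay below $L$ with probability at least $1-\lambda$, and it suffices to treat
$$\Xi=\sum_i\Xi_i,\qquad\Xi_i=\int_J\varphi_\tau(v_i)^2\mathbf 1_{l_i\le L}\,d\tau.$$
Its mean is at most $\int_J\nu\le C$. By Lemma A.2, the covariances between distinct $\Xi_i$ sum to $o(1)$.

We have $v_i=l_i+O(1)$. Lemma A.5(c) therefore bounds the integrand of $\Xi_i$ by $g(l_i)$, where
$$g(l)=C\min(\lambda^2L^2,\lambda^{-4}e^{2l})\mathbf 1_{l\le L},\qquad\int g\le C\lambda^2L^3.$$
The process $l_i$ is a Brownian motion with drift $-1/2$, whose Green function is at most $2$. The Markov property gives
$$\sum_i\bar{\mathbb E}_0\Xi_i^2\le4\,\bar{\mathbb E}_0\Xi\cdot\int g\to0.$$
So $\Xi$ has bounded mean and vanishing variance, as required. ∎

### C.3 The case $\Lambda_0\le\Lambda\le b^{1.1}$

Here we do not identify the minimizer. We use only that it is Lipschitz, nearly $H$-valued and nearly unbiased. For use in Appendix D, we allow any $\rho$ bounded away from zero with $1-\rho\ge b^{-3}$.

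Take $w=\max(b^{1.2},64b^2/\Lambda)$, $J=[b^2-w,b^2+w]$ and $\lambda=2\Lambda/b^2$. Then $\lambda_\tau\le\lambda\le2b^{-0.9}$ on $J$, and $\lambda w\le Cb^{0.3}$. In Lemma A.3 we have $\Delta\le e^{-cb^{0.4}}$. Let $\gamma=\mathsf N(0,\tau I)$.

**Step 1. Each sample is rarely predicted.** The times with $\epsilon_\tau>n^{-1/2}$ have measure at most $n^{-1/2}$. Redefine $\tilde D=0$ at those times. By (2), we still have $\int_J\mathbb E\|D-\tilde D\|^2\le n^{-c}$.

Adding a constant vector to $D$ preserves feasibility, so $\|\mathbb E(D-O)\|^2\le\epsilon_\tau$. Since $\|\mathbb Ee_I\|^2\le1/n+\mu$, we get $\|\mathbb E\tilde D\|\le n^{-c}$ on $J$.

Write $\tilde D=\sum_{j\ge1}a_je_j$ with $a_j\ge0$ and $\sum a_j\le1$. Put $c_j=\langle\tilde D,e_j\rangle$, so that $|c_j-a_j|\le\mu$. Apply Markov's inequality to $c_j+\mu\ge0$, and use $\mathbb P_0\le b^3\mathbb P$. This gives
$$\gamma(c_j>\lambda)\le n^{-c}\quad\text{for every }j.\tag{14}$$

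Let $g_j=(c_j-\lambda)_+$ and $U=\sum_jg_j^2$. At each point, at most $2/\lambda$ of the $g_j$ are nonzero, and $\sum_jg_j\le1$. We have $\|\tilde D\|^2=\sum_ja_jc_j$ and $\nabla U=2(\nabla\tilde D)^\top\sum_jg_je_j$. Therefore
$$U\le1,\qquad\|\tilde D\|^2\le U+3\lambda,\qquad\|\nabla U\|\le3\lambda\sqrt U.\tag{15}$$

**Step 2. A Hardy-type inequality.** Suppose $u$ vanishes outside a set of $\gamma$-measure $n^{-c}$. Jensen's inequality and the Gaussian log-Sobolev inequality give
$$c\log n\cdot\mathbb E_\gamma u^2\le\mathrm{Ent}_\gamma(u^2)\le2\tau\,\mathbb E_\gamma\|\nabla u\|^2.$$
Here $\tau\le4\log n$. By (14), we may apply this to $u=fg_j$ for any Lipschitz $f$. Summing over $j$ gives a constant $C_1$ such that
$$\mathbb E_\gamma[Uf^2]\le C_1\mathbb E_\gamma[U\|\nabla f\|^2]+C_1\lambda\,\mathbb E_\gamma f^2.\tag{16}$$

We use (16) twice. Set $u_0=1/(64C_1)$ and $U_0=U/(1+U/u_0)\le u_0$.

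First take the Agmon-type weight $f=e^{\beta\sqrt U/\lambda}$, with $\beta$ a small constant. By (15), the gradient term is absorbed, leaving $\mathbb E_\gamma[(U-2C_1\lambda)f^2]\le0$. Hence $\mathbb E_\gamma[f^2;U\ge4C_1\lambda]\le e^{C/\sqrt\lambda}$, and so
$$\gamma(U>u_0)\le e^{-c/\lambda}.\tag{17}$$

Second, apply (16) to $f(1+U/u_0)^{-1/2}$. The logarithm of the extra factor is $\lambda/\sqrt{u_0}$-Lipschitz. We obtain
$$32\,\mathbb E_\gamma[U_0f^2]\le\mathbb E_\gamma\|\nabla f\|^2+C\lambda\,\mathbb E_\gamma f^2.\tag{18}$$

**Step 3. The energy has a light tail.** Define
$$u(\tau,y)=\bar{\mathbb E}_0\Big[\exp\Big(16\int_\tau^{\tau_+}U_0\Big)\,\Big|\,Y_\tau=y\Big].$$
The potential is bounded and Lipschitz in $y$. So $u$ is bounded and Lipschitz in $y$, and solves $\partial_\tau u+\frac12\nabla\!\cdot\!\nabla u+16U_0u=0$ weakly. The corresponding energy identity and (18) give
$$\frac d{d\tau}\mathbb E_\gamma u^2=\mathbb E_\gamma\big[\|\nabla u\|^2-32U_0u^2\big]\ge-C\lambda\,\mathbb E_\gamma u^2.$$
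Since $u(\tau_+,\cdot)=1$, we conclude that $\bar{\mathbb E}_0\exp(16\int_JU_0)\le e^{Cb^{0.3}}$.

By (15), $\|\tilde D\|^2\le2U_0+\mathbf 1_{U>u_0}+3\lambda$. Use the reference law $(\mathbb P_0,m)$ and $\tau_1=\tau_+$. Apply Markov's inequality with (1), (17) and Lemma A.3. Outside an event of $\mathbb P_0$-probability $e^{-cb^{0.4}}$,
$$\mathcal E(\tau_+)\le4\int_JU_0+Cb^{0.3},\qquad\mathcal E(\tau_{\max})-\mathcal E(\tau_+)<1/b.$$

Take $K=b^{0.35}$ and $\zeta=1/b$. The event in Lemma A.4(c) then has $\mathbb P_0$-probability at most $e^{-3K}$. Its $\mathbb Q^K$-probability is therefore at most $e^{-K}$. Also $e^{K/2}b/\sqrt d\to0$. Lemma A.4 gives $\mathrm{TV}(Q_s,P_{t_0})\to0$. ∎

## Appendix D. Proofs of Theorem 4.4 and Proposition 5.1

Write
$$\mathcal R(s)=\mathcal L(s)-\mathcal L(\nabla\log p_t)=\int\mathbb E_0\|D-m\|^2d\tau .$$

*Proof of Theorem 4.4.* Part (i) is Theorem 4.3(i), applied along subsequences.

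For (ii), let $s_\theta$ minimize $\hat{\mathcal L}+\theta\mathcal R$ over $\mathcal S_\Lambda$, and let $g(\theta)$ be the minimum. This is the exact minimizer of $\mathcal L_\rho$ for $\rho=1/(1+\theta)$. Put $\theta_0=2b^{-3}$.

Project the denoiser of $s_0$ onto the ball of radius $2$, and replace it for $\tau>3b^2/2$ by the map in (3). This increases $\hat{\mathcal L}$ by at most $o(1)$ and makes $\mathcal R\le Cb^2$. Hence $g(2\theta_0)\le g(0)+o(1)$.

If $\Lambda\le b^{1.1}$, then $s_{\theta_0}$ is $o(1)$-optimal for $\hat{\mathcal L}$, and Appendix C.3 applies to it.

If $\Lambda\ge b^{1.1}$, let $\theta\in[\theta_0,1]$. Proposition B.1, (5) and (7) bound the integrand of $\mathcal R(s_\theta)$ on $J$ by
$$C\big(\nu+\nu\pi V/z+b^{-7}\big)\le C|z'|/z+Cb^{-7}.$$
Together with Lemma A.3, this gives $\mathcal R(s_\theta)\le C\log(2/\theta)$, uniformly in $\theta$. Now use $g(\theta)\le g(\theta/2)+\frac\theta2\mathcal R(s_{\theta/2})$, and sum over dyadic scales down to $[\theta_0,2\theta_0]$. We obtain
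$$\hat{\mathcal L}(s_\theta)\le g(0)+C\theta\log(2/\theta)+o(1).$$
For each fixed $\theta$, Theorem 4.3(ii) gives $\mathrm{TV}(Q_{s_\theta},P_{t_0})\to0$. Let $\theta\to0$ sufficiently slowly. ∎

*Proof of Proposition 5.1.* Compare $D$ with the map $0$ for $\tau\le3b^2/2$, and with the map in (3) afterwards. This gives
$$\rho\hat{\mathcal L}(s)\le\int\ell_\tau(D)\,d\tau=O(b^2).$$
By (1), the expected empirical loss of the ground-truth score is $\int(1-\mathbb E_0\|m\|^2)\,d\tau\ge cd$.

Now let $\rho<1$ and $\kappa>0$. Lemma A.3 and Proposition B.1 give $\mathcal R(s)=\int_J\nu\,d\tau+o(1)$. By (4), (5) and the convergence of the gates,
$$\nu=(1+o(1))\frac{\rho\pi}z=-(2+o(1))\frac{z'}z.$$
Across $J$, the function $z$ decreases from $1+o(1)$ to $1-\rho+o(1)$. Hence $\mathcal R(s)\to2\log\frac1{1-\rho}$. ∎
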